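# When do the two Nyström methods coincide? A classification of analytic kernels on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integral operator with positive-definite kernel can be approximated by replacing its measure with an $n$-point measure, or by compressing it to the span of the kernel sections at these $n$ points. We ask when the points and weights can be chosen so that these two Nyström approximations are the same operator. For real, analytic, strictly positive-definite kernels on a compact interval, exactly three behaviours occur. For a Cauchy or Szegő kernel plus a constant, up to a multiplier and a change of variable, the choice is possible for all large $n$ and every measure with at least $n$ support points. For an explicit family of elliptic kernels and all large $n$, it is possible on one open set of measures and impossible on another. For every other kernel and every $n\ge4$, it is impossible for almost every data set of more than $2n$ points, and the threshold $4$ is sharp. For the Cauchy kernel, the common approximation can be chosen with trace error optimal up to a factor depending only on the interval. For the Gaussian kernel in dimension $d$, coincidence almost never occurs when $n\ge2d+2$ and there are more than $2nd$ data points.

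## 1. Introduction

Two approximation schemes bear Nyström's name. The quadrature method produces a small weighted kernel matrix, whose eigenvalues may err in either direction. The projection method produces Rayleigh–Ritz values, which are lower bounds, but its matrix involves integrals against the initial measure. A quadrature for which the two methods agree has the advantages of both.

**1.1. Context and motivations.** Gauthier [6] places the two schemes in a common framework. An initial measure $\mu$ defines an operator $T_\mu$ on a reproducing kernel Hilbert space (RKHS). A measure $\nu$ with finite support $S$ defines the *measure-based* approximation $T_\nu$ and the *projection-based* approximation $P_ST_\mu P_S$. By [6, Lemma 3.12], their Hilbert–Schmidt errors satisfy
$$\|T_\mu-T_\nu\|_{\rm HS}^2=\|T_\mu-P_ST_\mu P_S\|_{\rm HS}^2+\|P_ST_\mu P_S-T_\nu\|_{\rm HS}^2.\tag{1.1}$$
The left-hand side is the squared-kernel discrepancy (SKD), which is used to design quadratures and as a surrogate for the projection error; see [6, 7, 8]. We ask for which kernels the last term of (1.1) can be made to vanish. To our knowledge, this question has not been considered.

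The condition amounts to $n(n+1)/2$ equations in $2n$ unknowns on an interval, so it is overdetermined for $n\ge4$. Gaussian quadrature solves a similar system, because products of polynomials span a small space [12]. The same holds for rational functions with prescribed poles [13], and quadrature for a fixed space of functions on an elliptic curve is studied in [2]. In our problem, however, the space to be integrated moves with the nodes.

The closest precedent is $H^2$-optimal rational approximation, where the interpolation points mirror the poles; see [10, 3]. For the plain Cauchy and Szegő kernels, our existence statement is essentially a reformulation of that theory. Our main contribution is the complete list of kernels, and the proof that there are no others.

**1.2. Contribution and organisation of the paper.** Section 2 gives equivalent forms of the problem and introduces the model kernels. Section 3 states the classification for real, analytic, strictly positive-definite kernels on a compact interval (Theorem 3.1). Section 4 describes the rigidity behind it. We start from the structure theory of a single function space with small square [1], and determine the kernels whose sections generate a large family of such spaces. Section 5 gives an error bound for the Cauchy kernel and treats the Gaussian kernel in any dimension. Section 6 discusses the scope of the results. All proofs are in Appendix A.

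## 2. Framework and notations

Let $\mathcal X\subset\mathbb R^d$ be a compact box with non-empty interior. Unless stated otherwise, $d=1$. A real symmetric kernel $K$ is *admissible* if it is analytic on a neighbourhood of $\mathcal X^2$ and strictly positive definite on $\mathcal X$. We write $\mathcal H$ for its RKHS and $k_s=K(\cdot,s)$.

Measures are finite, positive and supported in $\mathcal X$, and they carry the weak topology. We set $T_\mu f=\int f(x)k_x\,d\mu(x)$ for $f\in\mathcal H$, and denote the eigenvalues of $T_\mu$ by $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\cdots$.

An *$n$-point measure* is $\nu=\sum_{i=1}^nw_i\delta_{s_i}$, with positive weights and distinct nodes $S=(s_1,\dots,s_n)\in\mathcal X^n$. Let $\mathcal H_S=\operatorname{span}\{k_{s_i}\}$, with orthogonal projection $P_S$ and reproducing kernel $K_S$. The cardinal functions $\ell_i\in\mathcal H_S$ are defined by $\ell_i(s_j)=\delta_{ij}$. Finally,
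$$W_S=\operatorname{span}\{k_{s_i}k_{s_j}:1\le i,j\le n\}.$$

**2.1. Ritz measures.** We call $\nu$ a *Ritz measure* for $\mu$ if $T_\nu=P_ST_\mu P_S$.

**Lemma 2.1.** *The following are equivalent:*

1. *$\nu$ is a Ritz measure for $\mu$;*
2. *the SKD between $\mu$ and $\nu$ equals $\|T_\mu-P_ST_\mu P_S\|^2_{\rm HS}$;*
3. *$\int h\,d\nu=\int h\,d\mu$ for all $h\in W_S$;*
4. *$\int\ell_i\ell_j\,d\mu=w_i\delta_{ij}$ for all $i,j$.*

*In this case $\lambda_j(\nu)\le\lambda_j(\mu)$ for all $j$, and*
$$\sum_j\big(\lambda_j(\mu)-\lambda_j(\nu)\big)=\int(K-K_S)(x,x)\,d\mu(x)=\int K(x,x)\,d(\mu-\nu)(x).\tag{2.1}$$

The middle term of (2.1) is the usual trace error of the Nyström method.

Let $\mathcal R_n$ be the cone of measures that have an $n$-point Ritz measure. Let $\pi_{n,N}$ be the probability that $\sum_{k=1}^N\delta_{x_k}\in\mathcal R_n$, for independent uniform points $x_k\in\mathcal X$. The nodes are not required to be data points.

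**2.2. Model kernels.** We consider the three families
$$\kappa(x,y)=c+\frac1{x+y},\qquad x,y>0,\quad c\ge0;\tag{K1}$$
$$\kappa(x,y)=c+\frac1{1-xy},\qquad x,y\in(-1,1),\quad c>-1;\tag{K2}$$
$$\kappa(x,y)=\sum_{k\in\mathbb Z}\frac{(xy)^k}{1+tq^k},\qquad x,y\in(\sqrt q,1),\quad 0<q<1,\ t>0.\tag{K3}$$
The last is a weighted Szegő kernel of an annulus, restricted to a radius.

We say that $K$ is *equivalent* to $\kappa$ if
$$K(x,y)=a(x)a(y)\,\kappa\big(u(x),u(y)\big)$$
for real analytic functions $a$ and $u$ on $\mathcal X$, where $a$ does not vanish and $u$ maps $\mathcal X$ injectively into the domain of $\kappa$. The homeomorphism $\mu\mapsto u_*(a^2\mu)$ then preserves Ritz measures. A kernel is of *Cauchy type* if it is equivalent to (K1) or (K2), and of *elliptic type* if it is equivalent to (K3).

## 3. Classification of analytic kernels

**Theorem 3.1.** *Let $K$ be an admissible kernel on a compact interval.*

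*(i) If $K$ is of Cauchy type, there is $n_0$ such that, for all $n\ge n_0$, every measure with at least $n$ support points belongs to $\mathcal R_n$. One may take $n_0=1$ for (K1), and for (K2) with $c\ge-1/2$.*

*(ii) If $K$ is of elliptic type, then $\mathcal R_n$ has non-empty interior for every $n$. For every sufficiently large $n$, its complement also has non-empty interior, and $0<\pi_{n,N}<1$ for all large $N$.*

*(iii) For every other $K$, we have $\pi_{n,N}=0$ for all $n\ge4$ and $N>2n$. In particular, $\mathcal R_n$ has empty interior for $n\ge4$.*

The three behaviours exclude one another, so each characterises its class. In particular, coincidence with positive probability for four nodes and nine data points already forces $K$ to be equivalent to (K1), (K2) or (K3).

*Remark 3.2.* The stationary kernel $\operatorname{sech}(x-y)=2e^xe^y/(e^{2x}+e^{2y})$ falls under (i), with $n_0=1$. The Gaussian kernel falls under (iii), and it shows that the restriction $n\ge4$ is necessary; see Theorem 5.2. ⊲

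## 4. Products of kernel sections and rigidity

Once the weights are chosen, Lemma 2.1 leaves $\dim W_S-n$ conditions to be met by moving the nodes. Since $\dim W_S$ may drop at special configurations, we must allow the nodes to move within a submanifold.

**Lemma 4.1.** *Let $K$ be admissible on a box in $\mathbb R^d$, and let $N>2nd$. If $\pi_{n,N}>0$, there is a non-empty analytic manifold $\Sigma$ of $n$-tuples of distinct points of $\mathcal X$ such that*
$$\dim W_S\le n+\dim\Sigma\quad\text{for all }S\in\Sigma.\tag{4.1}$$

**Theorem 4.2.** *Let $K$ be admissible on a compact interval, and suppose that (4.1) holds for some $n\ge4$ and some such $\Sigma$. Then either $K$ is of Cauchy or elliptic type, or, for every $n$-point set $S$, the space $W_S$ contains a non-negative function vanishing exactly on $S$.*

The second alternative rules out $n$-point Ritz measures whenever $\mu$ has more than $n$ support points.

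*Remark 4.3.* The proof shows that the quotients $k_y/k_s$ are rational functions on a single algebraic curve. As $y$ varies, they have one moving pole and at most one moving zero. The curve therefore has genus zero or one, and positive definiteness selects the real forms that can occur. ⊲

## 5. Cauchy and Gaussian kernels

For the Cauchy kernel, requiring the two schemes to coincide costs at most a constant factor in trace error.

**Theorem 5.1.** *Let $K(x,y)=1/(x+y)$ on $[\alpha,\beta]\subset(0,\infty)$. Every $\mu$ with more than $n$ support points has an $n$-point Ritz measure $\nu$ such that*
$$\sum_j\big|\lambda_j(\mu)-\lambda_j(\nu)\big|=\int(K-K_S)(x,x)\,d\mu(x)\le\frac{\alpha+\beta}{2\alpha}\,\lambda_{n+1}(\mu).$$

No approximation of rank $n$ has trace-norm error below $\lambda_{n+1}(\mu)$. The proof uses a link between Blaschke products and eigenfunctions that is familiar from the meromorphic approximation of Markov functions; see [3].

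**Theorem 5.2.** *Let $K(x,y)=e^{-\gamma\|x-y\|^2}$, with $\gamma>0$, on a box in $\mathbb R^d$. Then $\pi_{n,N}=0$ for all $n\ge2d+2$ and $N>2nd$. For $d=1$, the set $\mathcal R_3$ has non-empty interior.*

## 6. Concluding discussion

Among real, analytic, strictly positive-definite kernels on a compact interval, the Cauchy-type kernels are exactly those for which the two Nyström schemes can always be reconciled for large $n$. The elliptic kernels are the only others for which this happens on an open set of measures with $n\ge4$. For the remaining kernels, with $n\ge4$ and almost every data set of more than $2n$ points, the SKD strictly exceeds the squared projection error for all nodes and weights.

We have not classified complex, non-analytic or multivariate kernels. The obstruction in Theorem 3.1(ii) uses the requirement that the nodes lie in $\mathcal X$. We do not know whether it persists when they may lie anywhere in $(\sqrt q,1)$.

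## Appendix A. Proofs

We write $\mathcal L(G)$ for the Riemann–Roch space of a divisor $G$, and $V^2$ for the span of the products of two elements of $V$. Besides the basic theory of algebraic curves and theta functions, we use the following results.

**(F1)** (Markov–Krein; [9, Chapter II].) Let $W$ be a Chebyshev space of dimension $2n$ on a compact interval, that is, a space of continuous functions whose non-zero elements have at most $2n-1$ zeros. Then $W$ contains a positive function. Every measure with more than $n$ support points agrees on $W$ with an $n$-point measure, and with no other measure having at most $n$ support points.

**(F2)** ([1, Theorems 4.2, 5.3 and 6.3].) Let $V\ni1$ be an $n$-dimensional complex subspace of a field extension of $\mathbb C$. Then $\dim V^2\ge2n-1$. If $n\ge4$ and $\dim V^2\le2n$, then $\mathbb C(V)$ is the function field of a curve, and $V\subseteq\mathcal L(G)$ with $\deg G=\dim V^2-n$.

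**(F3)** (Mumford; see [1, Theorem 6.1].) In genus one, $\mathcal L(G)^2=\mathcal L(2G)$ if $\deg G\ge3$.

**(F4)** ([15, Chapters II and VI].) A continuous $\Phi$ such that $\Phi(v+v')$ is positive semidefinite on an open interval $J$ is, on $2J$, the bilateral Laplace transform of a positive measure. The finite endpoints of the interval of convergence are singularities. Hence, if $\Phi\not\equiv0$ is meromorphic on $\mathbb C$ and $I\supseteq2J$ is the maximal pole-free real interval, then $\Phi>0$ on $I$ and no pole of $\Phi$ has real part in $I$.

**(F5)** (Gantmacher–Krein; [11, Chapter 5].) A strictly totally positive matrix has simple positive eigenvalues, and the eigenvector of the $j$-th largest has exactly $j-1$ sign changes.

**(F6)** (Freiman; see [1, Theorem 4.1].) If a set $A$ of $n$ points affinely spans $\mathbb R^r$, then $|A+A|\ge(r+1)n-r(r+1)/2$.

### Proof of Lemma 2.1

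Statements 1 and 2 are equivalent by (1.1). The operators $T_\nu$ and $P_ST_\mu P_S$ are self-adjoint and vanish on $\mathcal H_S^\perp$. Their bilinear forms on $\mathcal H_S$ are $\int fg\,d\nu$ and $\int fg\,d\mu$, which gives the equivalence with 3 and 4. The eigenvalue inequalities follow from the min-max principle, and (2.1) follows by taking traces. ∎

### Proof of Theorem 3.1

For (i) and (ii), we may assume that $K$ is a model kernel restricted to a compact interval $\mathcal X$.

**Part (i).** If $\mu$ has exactly $n$ support points, take $\nu=\mu$. Suppose that it has more. For $\mathbf p\in\mathcal X^n$, with repetitions allowed, let $\widetilde W_{\mathbf p}$ be the space of functions $f/\omega_{\mathbf p}^2$, where $f=\sum_{k=0}^{2n}f_kx^k$ and
$$\text{for (K1):}\quad\omega_{\mathbf p}=\prod_j(x+p_j),\qquad 2\Big(1+c\sum_jp_j\Big)f_{2n}=c\,f_{2n-1};$$
$$\text{for (K2):}\quad\omega_{\mathbf p}=\prod_j(1-p_jx),\qquad f_{2n}=\Big(\frac c{c+1}\prod_jp_j\Big)^2f_0.$$
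This space has dimension $2n$ and a basis continuous in $\mathbf p$. Moreover, $W_S\subseteq\widetilde W_S$. For (K1), this follows from $k_sk_{s'}=c^2+2c/x+O(x^{-2})$ at infinity. For (K2), it follows from $k_s=(c+1-csx)/(1-sx)$.

Suppose that a non-zero $f$ has $2n$ zeros in $\mathcal X$. For (K1), we get $f_{2n-1}/f_{2n}<0$, contradicting the constraint. For (K2), with $\rho=\max_{\mathcal X}|x|<1$, we get $|f_0/f_{2n}|\le\rho^{2n}$, contradicting the constraint as soon as $|c/(c+1)|\rho^{2n}<1$. Thus $\widetilde W_{\mathbf p}$ is a Chebyshev space for all $\mathbf p$ and all $n\ge n_0$, with $n_0$ as stated.

Let $\nu_{\mathbf p}$ be the $n$-point measure given by (F1). Its mass is locally bounded in $\mathbf p$, because $\widetilde W_{\mathbf p}$ contains a positive function. Compactness and uniqueness then show that $\nu_{\mathbf p}$, and hence its ordered tuple of nodes $S(\mathbf p)$, is continuous in $\mathbf p$. Brouwer's theorem gives $S(\mathbf p)=\mathbf p$ for some $\mathbf p$, and $\nu_{\mathbf p}$ is then a Ritz measure.

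**Part (ii).** Let $\theta(z)=\prod_{j\ge0}(1-q^jz)(1-q^{j+1}/z)$, so that $\theta(qz)=-\theta(z)/z$. By Kronecker's identity [14], (K3) is a constant multiple of $\theta(-txy)/\theta(xy)$.

Let $\widetilde W_{\mathbf p}$ now consist of the functions $f(x)/\prod_j\theta(p_jx)^2$, where $f$ is holomorphic on $\mathbb C^*$, real on the real axis, and satisfies
$$f(qx)=\Big(t\prod_jp_j\Big)^{-2}x^{-2n}f(x).$$
This space has dimension $2n$, and rescaling $x$ gives a basis analytic in $\mathbf p$. The solutions of the functional equation are the multiples of
$$\prod_{k=1}^{2n}\theta(x/z_k),\qquad\text{with}\quad t^2\prod_jp_j^2\prod_kz_k=1.\tag{A.1}$$
We have $W_S\subseteq\widetilde W_S$. Equality holds for $n\ge3$ by (F3), since the $k_{s_j}/k_{s_1}$ span a Riemann–Roch space of degree $n$ on $\mathbb C^*/q^{\mathbb Z}$. Formula (A.1) has two consequences.

(a) Any list of at most $2n-2$ points of $\mathcal X$, with multiplicities, is the exact list of zeros in $\mathcal X$ of an element of $\widetilde W_{\mathbf p}$. Indeed, complete the list with copies of $1$ and a suitable pair $\pm ir$.

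(b) For distinct points $X=(x_1,\dots,x_n)$, a non-zero element of $\widetilde W_X$ with double zeros at all the $x_i$ exists if and only if $t^2\prod_ix_i^4\in q^{\mathbb Z}$. We then call $X$ *resonant*. This element has no other zero in $\mathcal X$.

*Existence.* Take a non-resonant $X$ in the interior of $\mathcal X$, and set $\nu_0=\sum_i\delta_{x_i}$. For an analytic basis $(h_k^S)$ of $\widetilde W_S$, consider the $2n$ equations
$$\sum_iw_ih_k^S(s_i)-\int h_k^S\,d\mu=0.\tag{A.2}$$
They hold at $\mu=\nu_0$, $S=X$, $w_i=1$. At this point, the terms arising from the dependence of $h_k^S$ on $S$ cancel. The Jacobian in $(w,S)$ thus has entries $h_k^X(x_i)$ and $(h_k^X)'(x_i)$, and is invertible by (b). The equations and their derivatives are continuous in $(w,S,\mu)$. By the implicit function theorem, $\nu_0$ is interior to $\mathcal R_n$.

*Non-existence.* For large $n$, there is a resonant $X$ with $x_1<\dots<x_n$ and $\mathcal X=[x_1,x_n]$, because $\sum_{1<i<n}\log x_i$ ranges over an interval of length proportional to $n-2$. Set $\nu_0=\sum_i\delta_{x_i}$ and $\mu_\varepsilon=\nu_0+\varepsilon\,dx$.

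We first record a compactness property. Suppose that $\mu^k\to\mu$ and that $\mu^k$ has an $n$-point Ritz measure $\nu^k$. The masses of the $\nu^k$ are bounded by (2.1). Along a subsequence, their nodes converge to some $\mathbf p$, and $\nu^k$ converges to a measure $\nu$ carried by $\mathbf p$ that agrees with $\mu$ on $\widetilde W_{\mathbf p}$.

Suppose that $\mu_\varepsilon\in\mathcal R_n$ along a sequence $\varepsilon\downarrow0$, and let $\nu$ be such a limit. The signed measure $\nu-\nu_0$ has at most $2n$ atoms. If it has exactly $2n$, the first and last are both negative. It therefore has at most $2n-2$ sign changes. If it were non-zero, (a) would give an element of $\widetilde W_{\mathbf p}$ with the same signs at its atoms, which is impossible. Hence $\nu=\nu_0$ and $\mathbf p=X$.

Divide (A.2) by $\varepsilon+\sum_i|w_i-1|+\sum_i|s_i-x_i|$ and pass to a further subsequence. We obtain real numbers $a_i,b_i,e$, not all zero, such that
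$$\sum_i\big(a_ih(x_i)+b_ih'(x_i)\big)=e\int_{\mathcal X}h\,dx\quad\text{for all }h\in\widetilde W_X.$$
Since the nodes lie in $\mathcal X$, we have $b_1\ge0\ge b_n$.

The function in (b) has constant sign, so $e=0$. By (a), there is $h\ge0$ with simple zeros at $x_1,x_n$ and double zeros at the other $x_i$. As $h'(x_1)>0>h'(x_n)$, we get $b_1=b_n=0$. The remaining $2n-2$ functionals are independent by (a), so all coefficients vanish. This contradiction shows that $\mu_\varepsilon\notin\mathcal R_n$ for small $\varepsilon>0$.

Suppose finally that such a $\mu_\varepsilon$ is a limit of elements of $\mathcal R_n$, and let $\nu$ and $\mathbf p$ be given by compactness. If $\nu$ had fewer than $n$ atoms, (a) would give a non-zero $h\ge0$ in $\widetilde W_{\mathbf p}$ with $\int h\,d\nu=0<\int h\,d\mu_\varepsilon$. So $\nu$ is an $n$-point Ritz measure for $\mu_\varepsilon$, a contradiction. Thus $\mu_\varepsilon$ is interior to the complement of $\mathcal R_n$.

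For all large $N$, a non-empty open cone of measures contains $\sum_{k\le N}\delta_{x_k}$ for a non-empty open set of data. Hence $0<\pi_{n,N}<1$.

**Part (iii).** If $\pi_{n,N}>0$, then Lemma 4.1 and Theorem 4.2 apply. The data points are almost surely distinct, which excludes the second alternative of Theorem 4.2. So $K$ is of Cauchy or elliptic type. The statement about the interior follows from the preceding observation on open cones. ∎

### Proof of Lemma 4.1

The sets of tuples on which $\dim W_S$ is constant are semianalytic, so they are countable unions of analytic manifolds [4]. Let $\Sigma$ be one of these, of dimension $m\le nd$, and suppose that $\dim W_S>n+m$ on $\Sigma$. It suffices to show that almost no data set $X=(x_k)$ has a Ritz measure with nodes in $\Sigma$. We may assume that the $x_k$ are interior points.

Locally on $\Sigma$, choose $m+1$ independent products $\ell_i\ell_j$ with $i\ne j$, and collect them in $F_S:\mathcal X\to\mathbb R^{m+1}$. A Ritz measure requires $\sum_kF_S(x_k)=0$. The solutions $(S,X)$ at which the differential in $X$ is onto form a manifold of dimension $m+Nd-(m+1)<Nd$. Its projection to $\mathcal X^N$ is null.

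At any other solution, there is a unit vector $\eta\in\mathbb R^{m+1}$ such that $g=\eta\cdot F_S$ is critical at every $x_k$. The function $g$ is non-zero and vanishes on $S$, so it is not constant. By analyticity, there are multi-indices $\alpha_k$ with
$$\partial^{\alpha_k}g(x_k)=0\quad\text{and}\quad\nabla\partial^{\alpha_k}g(x_k)\ne0.$$
For each of the countably many choices of $(\alpha_k)$, these conditions define a manifold of triples $(S,\eta,X)$ of dimension $2m+N(d-1)<Nd$. Its projection is again null. ∎

### Proof of Theorem 4.2

Extend $K$ holomorphically to $U^2$, where $U$ is a simply connected complex neighbourhood of $\mathcal X$, stable under conjugation. Let $E$ be the field of meromorphic functions on $U$ generated over $\mathbb C$ by the quotients $k_y/k_s$, with $y\in U$ and $s\in\mathcal X$.

Linear dependence of finitely many functions is expressed by the vanishing of determinants of their values. If the functions depend holomorphically on $y$, dependence for uncountably many $y$ therefore implies dependence for all $y\in U$. We use the following consequence, an argument familiar from the theory of separately rational functions [5].

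**(P)** Let $F$ be a finitely generated field of meromorphic functions on $U$, and suppose that $k_y/k_s\in F$ for uncountably many $y$. Then there are linearly independent $e_1,\dots,e_r\in F$ such that the family $(e_ik_y,e_ik_s)_i$ is dependent for every $y$. In particular, $E\subseteq F$.

Indeed, uncountably many of these quotients are ratios of polynomials of one bounded degree in the generators of $F$. Take for $(e_i)$ a basis of the span of such polynomials.

**Step 1: curves of low degree.** Set $m=\dim\Sigma$. By (F2) and (4.1), we have $m\in\{n-1,n\}$. For a tuple $S$, let $Y_S$ be the Zariski closure of the image of $x\mapsto[k_s(x)]_{s\in S}$ in projective space. By (F2), $Y_S$ is a curve of degree at most $m$ for $S\in\Sigma$. By projection, the same holds for sub-tuples of at least two points.

After shrinking $\Sigma$ and relabelling, $(s_1,\dots,s_m)$ are coordinates on $\Sigma$ ranging over an open box. If $m=n-1$, we may also assume that $s_n=\varphi(s_1,\dots,s_m)$, where either $\varphi$ is constant or $\partial\varphi/\partial s_1$ never vanishes.

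Fix $S^0\in\Sigma$, and write $k_0=k_{s_1^0}$, $f_y=k_y/k_0$ and $\xi=f_{s_2^0}$. The monomials $\xi^if_y^j$ with $i+j\le m$ are dependent for $y$ in an interval, and hence for all $y$. So every $f_y$ is algebraic of degree at most $m$ over $\mathbb C(\xi)$.

**Step 2: $E$ is finite over $\mathbb C(\xi)$.** Suppose not. By (P),

$(*)$ each finite extension of $\mathbb C(\xi)$ contains $f_y$ for only countably many $y$.

We claim that some $S\in\Sigma$ satisfies
$$f_{s_3}\notin\mathbb C(\xi,\,f_{s_j}:j\ne3).\tag{A.3}$$
If $m=n$ or $\varphi$ is constant, vary $s_3$ alone and use $(*)$. In the remaining case, we compare branch points.

Cramer's rule applied to the dependent monomials gives a non-zero polynomial $\Pi_y(\tau,z)$, with coefficients meromorphic in $y$, such that $\Pi_y(\xi,f_y)=0$. Take it irreducible over the field of meromorphic functions of $y$. Let $\Delta(\tau,y)\not\equiv0$ be the resultant of $\Pi_y$ and $\partial_z\Pi_y$ with respect to $z$, normalised to be monic in $\tau$. For all but countably many $y$, the finite branch points of $f_y$, as an algebraic function of $\xi$, are roots of $\Delta(\cdot,y)$.

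Factor out the constant roots, so that $\Delta=\Delta_0(\tau)\Delta_1(\tau,y)$ with $\Delta_1(\tau,\cdot)\not\equiv0$ for every $\tau\in\mathbb C$. Only finitely many extensions of degree at most $m$ are unramified outside $\{\Delta_0=0\}\cup\{\infty\}$, since the complement of this set has a finitely generated fundamental group. By $(*)$, $f_y$ therefore branches at a root of $\Delta_1(\cdot,y)$ for all but countably many $y$.

The resultant of $\Delta_1(\cdot,y)$ and $\Delta(\cdot,y')$ is a non-zero meromorphic function of $(y,y')$. For every $j\ne3$, the map $S\mapsto(s_3,s_j)$ is a submersion on $\Sigma$. Hence, for almost every $S\in\Sigma$, the function $f_{s_3}$ branches at a point where no other $f_{s_j}$ does. The field in (A.3) is unramified at that point, which proves the claim.

Let $S'=S\setminus\{s_3\}$. By (A.3), the sum $W_{S'}+k_{s_3}\mathcal H_{S'}$ is direct, so
$$n+m\ge\dim W_S\ge\dim W_{S'}+n-1\ge3n-4.\tag{A.4}$$
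This forces $n=m=4$. By analytic continuation, $\dim W_S\le8$ for all four-point sets. Any triple can be completed by a point satisfying (A.3), so the middle inequality of (A.4) gives $\dim W_{S'}\le5$ for every triple $S'$. Thus any three sections satisfy a non-trivial quadratic relation.

Fix distinct $s_1,s_2,s_3$, and take $y\in\mathcal X$ with $f_y\notin F=\mathbb C(\xi,f_{s_1},f_{s_2},f_{s_3})$. The relation for $(s_i,s_j,y)$ must involve $f_y^2$, because $f_y\notin F$ and two sections satisfy no quadratic relation. It therefore reads
$$f_y^2=A_{ij}f_y+B_{ij},$$
where $A_{ij}$ is a linear form and $B_{ij}$ a quadratic form in $f_{s_i},f_{s_j}$. Uniqueness of the minimal polynomial over $F$ gives $A_{12}=A_{13}=A_{23}$, and independence of the sections makes this element zero. Hence $k_y^2\in W_{(s_1,s_2)}$ for infinitely many $y\in\mathcal X$. This is impossible, since $K^2$ is strictly positive definite by the Schur product theorem.

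**Step 3: one moving pole and at most one moving zero.** By Step 2, $E$ is the function field of a compact Riemann surface $C$, pulled back by a non-constant holomorphic map $u:U\to C$. Complex conjugation preserves $E$, and it induces a real structure on $C$ that fixes $u(\mathcal X)$.

Set $r(x,y)=K(x,y)/(k_0(x)k_0(y))$. By (P), there are independent $e_i\in E$ such that the functions $e_i$ and $e_i\,r(\cdot,y)$ are dependent for every $y$ with $k_0(y)\ne0$. By symmetry, their values at any generic $x$ belong to $E$ as functions of $y$. The dependence can therefore be taken with coefficients in $E$. Solving for $r$ gives
$$K(x,y)=k_0(x)k_0(y)\,R\big(u(x),u(y)\big),$$
where $R$ is a real symmetric rational function on $C\times C$.

Let $\Gamma_0$ and $\Gamma_\infty$ be the zero and polar divisors of $R$, with horizontal and vertical components removed. Let $d_0$ and $d_\infty$ be their degrees over either factor. For all but finitely many $w'\in C$,
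$$\operatorname{div}R(\cdot,w')=\Gamma_0(w')-\Gamma_\infty(w')+G_0,\tag{A.5}$$
with $G_0$ fixed. We have $d_\infty\ge1$, since otherwise these functions would all lie in $\mathcal L(-G_0)$ and $K$ would have finite rank.

Choose $s_1,\dots,s_m$ successively in the box of Step 1. By avoiding countable sets, we can arrange that the $2m$ divisors $\Gamma_0(u(s_i))$ and $\Gamma_\infty(u(s_i))$ are pairwise disjoint. We can also arrange that $k_{s_2}/k_{s_1}$ and $k_{s_3}/k_{s_1}$ generate $E$, by applying (P) to the finitely many proper subfields of $E$ that contain $\mathbb C(k_{s_2}/k_{s_1})$.

The map $C\to Y_{(s_1,\dots,s_m)}$ is then birational. The divisors $\Gamma_0(u(s_i))+\sum_{j\ne i}\Gamma_\infty(u(s_j))$ have no common point, and they are the pull-backs of the coordinate hyperplanes. Consequently,
$$d_0+(m-1)d_\infty\le m.$$
As $m\ge3$, we obtain $d_\infty=1$ and $d_0\le1$. Moreover, $C$ has a divisor of degree $d_0+m-1$ with $m$ independent sections. By the theorems of Clifford and Riemann–Roch, the genus of $C$ is at most $d_0$.

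By symmetry, $\Gamma_\infty$ is the graph of an involution of $C$. Since $K$ is holomorphic and $u$ is open, $\Gamma_\infty$ does not meet $u(U)^2$. In particular, $u(\mathcal X)$ contains no fixed point of this involution. If $d_0=1$, then $\Gamma_0$ is the graph of a different involution, which is not the identity because $K(x,x)>0$.

Two observations will be used in both remaining steps.

- A real symmetric function of the form $a(x)b(y)$ can be written $\pm a(x)a(y)$ with $a$ real.
- Suppose that $K(x,y)=a(x)b(y)\kappa(v(x),v(y))$ near $\mathcal X^2$, with $a,b,\kappa$ meromorphic and $v$ holomorphic, and that $\kappa$ has no horizontal or vertical zero or pole. Since $k_x\not\equiv0$ for $x\in\mathcal X$, the functions $a$ and $b$ have no zero or pole on $\mathcal X$. Strict positive definiteness then makes $v$ injective on $\mathcal X$.

**Step 4: genus zero.** Identify $C$ with $\mathbb P^1$ and its usual real structure. The graph of a non-trivial real involution is the zero set of a non-degenerate real symmetric bilinear form. Let $\mathsf D$ and $\mathsf N$ be the forms for $\Gamma_\infty$ and $\Gamma_0$, with $\mathsf N=1$ if $d_0=0$. The divisor of $R\,\mathsf D/\mathsf N$ has only horizontal and vertical components. Hence $K(x,y)=\pm a(x)a(y)(\mathsf N/\mathsf D)(u(x),u(y))$, with $a$ real and meromorphic.

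A pencil of real symmetric bilinear forms on $\mathbb R^2$ is the annihilator of one form, which is degenerate, indefinite or definite. After a real Möbius transformation, the pencil spanned by $\mathsf N$ and $\mathsf D$ is accordingly $\langle1,w+w'\rangle$, $\langle1,ww'\rangle$ or $\langle1-ww',w+w'\rangle$. Normalise $\mathsf D$ by a translation, a dilation or a rotation. Up to a real factor, $\mathsf N/\mathsf D$ is then one of
$$c+\frac1{w+w'},\qquad c+\frac1{1-ww'},\qquad c+\frac1{1+ww'},\qquad c+\frac{1-ww'}{w+w'}.$$

We apply (F4) on a small subinterval. In the third case, $w=\pm e^{-v}$ gives $\Phi(z)=\pm(c+1/(1+e^{-z}))$, which has poles but no real pole. In the fourth, $w=\tan v$ gives $\Phi(z)=\pm(c+\cot z)$, which changes sign between consecutive poles. Both cases are impossible.

In the first two cases, $u(\mathcal X)$ avoids the fixed points $\{0,\infty\}$ and $\{\pm1\}$ respectively. The maps $w\mapsto-w$ and $w\mapsto1/w$ preserve the respective families up to sign. We may thus assume that $u(\mathcal X)\subset(0,\infty)$ in the first case, and $u(\mathcal X)\subset(-1,1)$ in the second.

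By (F4), the function $\pm(c+1/z)$, respectively $\pm(c+1/(1-e^{-z}))$, is positive on $(0,\infty)$. The sign is therefore $+$, and $c\ge0$, respectively $c\ge-1$. When $c=-1$, the numerator $ww'$ is absorbed into $a$, which gives the case $c=0$. So $K$ is of Cauchy type.

**Step 5: genus one.** Write $C=\mathbb C/\Lambda$, with real structure $w\mapsto\bar w$, and lift $u$ to $v:U\to\mathbb C$, real on $\mathcal X$. By (A.5) and Abel's theorem, the two involutions differ by a constant. They are thus $w\mapsto\epsilon w+c_0$ and $w\mapsto\epsilon w+c_\infty$, with the same $\epsilon=\pm1$. The classes of $c_0$ and $c_\infty$ are distinct and invariant under conjugation.

Let $\Phi(z)=\sigma(z-c_0)/\sigma(z-c_\infty)$, where $\sigma$ is the Weierstrass function. Translation by an element of $\Lambda$ multiplies $\Phi$ by a constant. The divisor and multipliers of $w\mapsto R(w,w')/\Phi(w-\epsilon w')$ do not depend on the generic point $w'$, so any two of these functions are proportional. Hence
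$$K(x,y)=a(x)b(y)\,\Phi\big(v(x)-\epsilon v(y)\big).$$
Here $a$ and $b$ have no zero or pole on $\mathcal X$. Points with the same image in $C$ would have proportional sections, so $u$ is injective on $\mathcal X$.

*Suppose that $\epsilon=1$.* Then $2c_0,2c_\infty\in\Lambda$. For any $n$-point set $S$, put $v_j=v(s_j)$. The quotients $k_{s_j}/k_{s_1}$ form a basis of $\mathcal L(G)$, where
$$G=(v_1+c_0)+\sum_{j\ge2}(v_j+c_\infty).$$
By Abel's theorem, $2\sum_j(v_j)-2G$ is the divisor of a function $g$, which can be taken real. By (F3), $h=k_{s_1}^2\,(g\circ u)$ belongs to $W_S$. Its zeros in $\mathcal X$ are exactly the $s_j$, and they have even order. One of $\pm h$ gives the second alternative of the theorem.

*Suppose that $\epsilon=-1$.* The quotient $\overline{\Phi(\bar z)}/\Phi(z)$ has constant multipliers and no zero or pole. It is therefore the exponential of an affine function, and it is unimodular on $\mathbb R$. Multiplying $\Phi$ by its square root makes $\Phi$ real and only changes $a$ and $b$. After a choice of sign, $K(x,y)=a(x)a(y)\Phi(v(x)+v(y))$ with $a$ real.

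By (F4), $\Phi$ has a real pole. After translating $v$, we may assume that $c_\infty\in\Lambda$ and $I=(0,\rho)$, where $\Lambda\cap\mathbb R=\rho\mathbb Z$. No element of $\Lambda$ has real part in $I$, so $\Lambda$ is rectangular. Rescale it to $\rho\mathbb Z+2\pi i\mathbb Z$.

Since $\Phi>0$ on $I$, the conjugation-invariant class of $c_0$ has imaginary part $\pi$ modulo $2\pi$. Thus $e^{-c_0}=-1/t$ with $t>0$. For $q=e^{-\rho}$, the functions $\Phi(z)$ and $\theta(-te^{-z})/\theta(e^{-z})$ have the same divisor and constant multipliers. They differ by a positive exponential factor, which is absorbed into $a$. As $e^{-v}$ maps $\mathcal X$ into $(\sqrt q,1)$, the kernel $K$ is of elliptic type. ∎

### Proof of Theorem 5.1

Suppose first that $\mu=\sum_{k=1}^Nm_k\delta_{x_k}$, with $x_1<\dots<x_N$ and $m_k>0$. Take the Ritz measure constructed for Theorem 3.1(i). It is exact on $f/\omega_S^2$ whenever $\deg f\le2n-1$.

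Set $B(x)=\prod_j(x-s_j)/(x+s_j)$. Then
$$K_S(x,y)=\frac{1-B(x)B(y)}{x+y},$$
since the right-hand side belongs to $\mathcal H_S$ as a function of $x$ and interpolates $k_y$ on $S$. The function $B\,K_S(\cdot,y)$ is integrated exactly and vanishes on $S$. Therefore
$$\int\frac{B(x)}{x+y}\,d\mu(x)=Q(y)B(y),\qquad\text{where}\quad Q(y)=\int\frac{B(x)^2}{x+y}\,d\mu(x)>0.$$
So $(B(x_k))_k$ is an eigenvector, with eigenvalue $1$, of the matrix with entries $m_l/(Q(x_k)(x_k+x_l))$. This matrix is a positive diagonal scaling of a Cauchy matrix, so it is strictly totally positive.

The polynomial $\prod_j(x-s_j)$ is orthogonal to all lower degrees for the measure $\mu/\omega_S^2$. The eigenvector thus has exactly $n$ sign changes, and by (F5) its eigenvalue is the $(n+1)$-th largest. After symmetrisation, the min-max principle gives $1\le\lambda_{n+1}(\mu)/\min_kQ(x_k)$. Finally, for $y\in[\alpha,\beta]$,
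$$Q(y)\ge\frac{2\alpha}{\alpha+\beta}\int\frac{B(x)^2}{2x}\,d\mu(x)=\frac{2\alpha}{\alpha+\beta}\int(K-K_S)(x,x)\,d\mu(x).$$
Together with Lemma 2.1, this proves the result for finitely supported $\mu$.

A general $\mu$ is a weak limit of such measures. Along a subsequence, the nodes of their Ritz measures converge to some $\mathbf p$, and the Ritz measures converge to a measure $\nu$ carried by $\mathbf p$ and exact on $\widetilde W_{\mathbf p}$. By (F1), $\nu$ has $n$ atoms, so it is a Ritz measure. The last term of (2.1) is weakly continuous. So is $\lambda_{n+1}$, because $\|T_\mu-T_{\mu'}\|_{\rm HS}^2=\iint K^2\,d(\mu-\mu')^{\otimes2}$. The bound therefore passes to the limit. ∎

### Proof of Theorem 5.2

The product $k_sk_{s'}$ is proportional to $e^{-2\gamma\|x\|^2}e^{2\gamma(s+s')\cdot x}$, so $\dim W_S=|S+S|$.

Let $\Sigma$ be any manifold of tuples. After shrinking it, the set of relations $s_i+s_j=s_k+s_l$ is constant on $\Sigma$. Let $r+1$ be the dimension of the space of solutions of these relations in $\mathbb R^n$. Then $1\le r\le n-1$ and $\dim\Sigma\le d(r+1)$.

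A basis of this space modulo constants defines $n$ points that affinely span $\mathbb R^r$. They satisfy exactly the same relations, because $S$ is their image under an affine map. By (F6),
$$\dim W_S-n-\dim\Sigma\ge rn-\tfrac12r(r+1)-d(r+1).$$
The right-hand side is concave in $r$. It equals $n-1-2d$ at $r=1$, and $n(n-1-2d)/2$ at $r=n-1$. It is therefore positive for $n\ge2d+2$, and Lemma 4.1 gives $\pi_{n,N}=0$.

For $d=1$, take three interior points $X$ that are not in arithmetic progression. For $S$ near $X$, the space $W_S$ is spanned by six distinct exponentials times a positive function. Its non-zero elements have at most five real zeros, counted with multiplicity. The implicit function argument for (A.2) thus applies with $W_S$ in place of $\widetilde W_S$, and $\sum_i\delta_{x_i}$ is interior to $\mathcal R_3$. ∎
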